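# Online Prediction within $1+\varepsilon$ of Minimax on Weighted Trees and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm for predicting the labels of a weighted tree. Its expected number of mistakes is at most $1+\varepsilon$ times the minimax value for that tree and cutsize, plus a constant depending only on $\varepsilon$. The constant disappears when the cutsize is known. The result extends to bounded treewidth, a constant number of labels, arbitrary edge costs and corrupted labels. The degree of the polynomial grows with $1/\varepsilon$.

## 1 Introduction

The nodes $V=\{1,\dots,n\}$ of a known graph $G=(V,E)$ carry hidden labels $\boldsymbol y=(y_1,\dots,y_n)$. They are presented one at a time in an arbitrary order, and a learner guesses each label before seeing it. The number $M$ of wrong guesses is usually compared with the *cutsize* $\Phi_G(\boldsymbol y)$. This is the number, or total weight, of the $\phi$-edges, those joining two different labels.

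For binary labels on an unweighted tree $T$, nearest neighbor prediction on a linearization of $T$ makes $\mathcal O(\Phi_T(\boldsymbol y)\log n)$ mistakes [8]. Cesa-Bianchi, Gentile and Vitale [4, Theorem 1] state the finer bound
$$\mathcal O\Big(\sum_{C}\Phi_C(\boldsymbol y)\log d_C\Big).\tag{1}$$
Here $C$ ranges over the clusters (maximal subtrees with a constant label), $d_C$ is the diameter of $C$, and $\Phi_C(\boldsymbol y)$ counts the $\phi$-edges touching $C$.

Their later algorithm TreeOpt [5] is within a constant factor of the best bound attainable for the given unweighted tree and cutsize. The zero-temperature algorithm of [9] has the same property, and a per-cluster bound on general graphs. When edges are weighted, WTA [6] and Shazoo [16] lose logarithmic factors.

This paper asks how close an efficient learner can come to the minimax value itself, taken over all algorithms, randomized or not and of any complexity. We reach the factor $1+\varepsilon$ in expectation, in polynomial time for fixed $\varepsilon$, up to an additive constant needed only when the cutsize is unknown. This holds on every weighted tree and every weighted graph of bounded treewidth. A constant number of labels, arbitrary edge costs and label noise are also allowed. For the cluster measure in (1) we reach the same factor in quasi-polynomial time.

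The gain is in the mistake bound: we do not retain the $\mathcal O(n)$ time per label of [4]. In Section 4 we show that exact minimax prediction is NP-hard on weighted stars. We also show, under the randomized Exponential Time Hypothesis, that for arbitrary edge costs a purely multiplicative guarantee forces the exponent to grow with $1/\varepsilon$.

Several ingredients are borrowed. Predicting from the value of a game goes back to Littlestone [12]; see [7] for the randomized form and [15] for approximate values. Experts that guess missing information appear in [2]. Dynamic programming over subtrees with a small boundary was used for hub labels [1] and search trees [3], and indexing budgets by value is the knapsack device of [10]. The new step is to show that the information which keeps the game small can be guessed online at negligible cost.

## 2 Prediction on a tree decomposition

We use a model that contains the cutsize as a special case. Each node has a *state* $z_i$ in a set $\Sigma$ of size $q$. A fixed map $g$ sends $\Sigma$ onto the label set $Y$, where $|Y|\ge2$. Each edge has a known table $\varphi_{i,j}:\Sigma^2\to\mathbb Q_{\ge0}\cup\{\infty\}$, and
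$$\Phi(\boldsymbol z)=\sum_{(i,j)\in E}\varphi_{i,j}(z_i,z_j).$$
The weighted cutsize is the case where $g$ is the identity and each edge pays its weight when its endpoints differ. Signed and directed cutsizes are other choices of tables.

For finite $K\ge0$ and $N\in\{0,\dots,n\}$, let $H(K,N)$ be the set of labellings that differ in at most $N$ nodes from some $g(\boldsymbol z)$ with $\Phi(\boldsymbol z)\le K$. When this set is nonempty, define
$$\mathrm{OPT}(K,N)=\inf_{\text{algorithms}}\ \max_{\boldsymbol y\in H(K,N),\ \text{order}}\ \mathbb E\,M .$$
The infimum is over all randomized algorithms, which may know $K$ and $N$. Giving random labels to $N$ nodes shows that
$$\mathrm{OPT}(K,N)\ge N/2.\tag{2}$$

A *tree decomposition* of $G$ is a tree of node sets, called bags. Every edge lies in some bag, and the bags containing any given node form a nonempty subtree. A tree has a decomposition with bags of size at most two.

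**Theorem 1** *Let $0<\varepsilon\le1$, and let $G$ be given with its tables and a tree decomposition with bags of size at most $\tau$. There is a randomized algorithm, knowing neither $K$ nor $N$, such that for all $K,N$, all $\boldsymbol y\in H(K,N)$ and all orders,*
$$\mathbb E\,M\le(1+\varepsilon)\,\mathrm{OPT}(K,N)+\mathcal O\big(\varepsilon^{-1}\log(2/\varepsilon)\big).$$
*If $K$ and $N$ are given, the additive term can be removed. Total time and space are $(nq^\tau)^{\mathcal O(r)}$ times a polynomial in the input length, where $r=\mathcal O\big(\varepsilon^{-2}(\tau\log q+\log(2/\varepsilon))\big)$. All hidden constants are absolute.*

The idea is to play against a slightly weaker adversary. Once a part of the graph has collected about $r$ informative labels, it is cut in two. The adversary must then disclose the states on the separator and the division of its budgets. This game has few positions and can be tabulated. The real adversary discloses nothing, so the learner guesses the answers. Since a guess is needed only once per $\Omega(r)$ informative labels, the guesses cost little.

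Some additive term is necessary when $K$ is unknown and $\varepsilon<1/3$. On a single unit edge with binary labels, $\mathrm{OPT}(0,0)+\mathrm{OPT}(1,0)=3/2$. Yet the average losses of any algorithm on the constant and on the nonconstant labellings add up to $2$.

Hidden states let us treat the measure in (1). We write it as $\Psi(\boldsymbol y)=\sum_C\Phi_C(\boldsymbol y)\lceil\log_2(2+d_C)\rceil$, so that small clusters also count.

**Corollary 1** *For binary labels on an unweighted tree, there is a randomized algorithm running in time $n^{\mathcal O(\varepsilon^{-2}\log(n/\varepsilon))}$ whose expected number of mistakes on any $\boldsymbol y$ is at most $1+\varepsilon$ times the minimax value of the class $\{\boldsymbol y':\Psi(\boldsymbol y')\le\Psi(\boldsymbol y)\}$, plus $\mathcal O(\varepsilon^{-1}\log(2/\varepsilon))$.*

**Proof:** A state consists of a label, two integers $0\le\rho\le D\le n$, and a pointer to a node. Thus $q=\mathcal O(n^3)$. An edge $(i,j)$ with different labels costs $\lceil\log_2(2+D_i)\rceil+\lceil\log_2(2+D_j)\rceil$. An edge with equal labels costs $0$ if $D_i=D_j$ and one of the following holds, and costs $\infty$ otherwise:

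- one endpoint points to the other, and its $\rho$ is larger by $2$;
- the endpoints point to each other, and both have $\rho=1$.

Suppose the total cost is finite, and follow a path inside a cluster. Each node has one pointer. Hence $\rho$ first falls by $2$ per edge, then stays at $1$ for at most one edge, then rises by $2$ per edge, where any phase may be empty. The path therefore has length at most $D$, so $d_C\le D$.

Conversely, take $D=d_C$, let $\rho$ be twice the distance to the center of $C$ (a node or the midpoint of an edge), and point towards the center. This shows that the least cost of a $\boldsymbol z$ with $g(\boldsymbol z)=\boldsymbol y$ is $\Psi(\boldsymbol y)$. Apply Theorem 1 with $N=0$. □

## 3 The algorithm and its analysis

A *forecast* is a distribution $p$ on $Y$ from which the prediction is drawn. Its *loss* on label $y$ is $1-p_y$. Our forecasts are deterministic functions of the current node and the labelled nodes seen before, so $\mathbb E\,M$ is the total loss. Fix
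$$\eta=\frac1{\lceil40/\varepsilon\rceil},\quad\gamma=\frac\eta4,\quad\Lambda=\frac4{\eta^3},\quad h=\tau\ln q+4+8\ln(\Lambda+2),\quad r=\Big\lceil\frac{16h}{\eta^2}\Big\rceil .$$

### 3.1 Three tools

Let $a\in(\mathbb R\cup\{-\infty\})^Y$ have a finite entry. Define $F(a)$ as the unique real number for which the quantities
$$p_y=\max\{0,\ 1+a_y-F(a)\}$$
sum to one. We call $p$ the *balanced forecast* for $a$, and write $Y_a$ for its support.

**Lemma 1** *The function $F$ is nondecreasing in each entry, $a_y\le1-p_y+a_y\le F(a)$ for all $y$, and*
$$F(a)=1-\frac1{|Y_a|}+\frac1{|Y_a|}\sum_{y\in Y_a}a_y .$$

**Proof:** The first two claims are immediate from the definition. The third is the equation $\sum_{y\in Y_a}p_y=1$. □

The next lemma is the weighted majority bound [13]. Experts start with total weight at most one. The master uses the weighted average of their forecasts, and multiplies the weight of an expert with loss $\ell$ by $1-\eta\ell$. Between trials an expert may be replaced by descendants, who receive fractions of its weight summing to at most one. The *prior* of a line of descent is its initial weight times the fractions along it.

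**Lemma 2** *If a line of descent has prior $\pi$ and total loss $L^*$, the master's loss $L$ is at most $(1+\eta)L^*+\eta^{-1}\ln(1/\pi)$.*

**Proof:** The final total weight is at most $e^{-\eta L}$. It is at least $\pi e^{-\eta(1+\eta)L^*}$, because $\ln(1-\eta\ell)\ge-\eta(1+\eta)\ell$ for $\ell\in[0,1]$. □

The last tool discards uninformative trials. Given the master's forecast, choose a most probable label. Move to it probability mass $\eta$ from the other labels, or all their mass if they have less. The result is our output. A trial is an *update* if the master's loss exceeds $\eta$. The master forgets all other trials.

**Lemma 3** *If there are $U$ updates and the master's loss on them is $L$, then the total loss of the outputs is at most $\kappa(L-\eta U)$, where $\kappa=(1+2\eta)/(1-2\eta)$.*

**Proof:** Let $\ell$ be the master's loss in a trial. If the chosen label is correct, the output loses $\max\{0,\ell-\eta\}$. Otherwise $\ell\ge1/2$, and the output loses at most $\ell+\eta\le\kappa(\ell-\eta)$. □

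### 3.2 A game with few positions

Remove redundant bags and replace each remaining bag by a path of copies. We may then assume that the decomposition has $\mathcal O(n)$ bags and maximum degree three, and that each node has a *home* bag containing it, with distinct homes for distinct nodes. Give each edge of $G$ a home containing both its endpoints.

A *region* $X$ is a connected set of bags. Its *links* are the edges of the decomposition leaving $X$. The *separator* of a link is the intersection of its two bags. We use the following notation:

- $V_X$ is the union of the bags of $X$;
- $B_X$ is the union of the separators of its links;
- $Q_X$ is the set of nodes with home in $X$;
- $\Phi_X$ is the cost of the edges with home in $X$.

A *position* $P=(X,\beta,S,\nu)$ consists of a region, states $\beta:B_X\to\Sigma$, a set $S$ of labelled nodes of $Q_X$, and $\nu\in\{0,\dots,n\}$. Its *size* is $|S|$ plus the number of links, and must be at most $r$. We write $P+(i,y)$ for the result of adding node $i$ with label $y$ to $S$.

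Let $c(P)$ be the least $\Phi_X(\boldsymbol z)$ over all $\boldsymbol z:V_X\to\Sigma$ that extend $\beta$ and for which $g(\boldsymbol z)$ contradicts at most $\nu$ labels of $S$. For a budget $b\ge0$, the pair $(P,b)$ is *feasible* if $c(P)\le b$.

Positions of size $r$ are split as follows. Put a mark on the home of each node of $S$ and on the inner end of each link. A bag gets at most four marks. Some bag leaves, when removed from $X$, at most three components, each with at most $r/2$ marks. The heaviest has at least $(r-4)/3\ge r/4$ marks. Cut the edge leading to it, breaking ties by a fixed rule depending only on $X$ and $S$. Counting the new link, both resulting regions $X_1,X_2$ have size between $r/4$ and $3r/4+1<r$.

A *division* of $P$ extends $\beta$ to the new separator and chooses $\nu_1+\nu_2\le\nu$. By restriction it yields positions $P_1,P_2$ on $X_1,X_2$.

Set $W(P,b)=-\infty$ for infeasible pairs. For a feasible pair of size less than $r$, set
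$$W(P,b)=\max\Big\{0,\ \max_{i\in Q_X\setminus S}\Big\lfloor F\Big(\big(W(P+(i,y),b)\big)_{y\in Y}\Big)\Big\rfloor_\gamma\Big\},\tag{3}$$
where $\lfloor\cdot\rfloor_\gamma$ rounds down to a multiple of $\gamma$. For a feasible pair of size $r$, set
$$W(P,b)=\max_{\text{divisions},\ b_1+b_2=b}\big(W(P_1,b_1)+W(P_2,b_2)\big).\tag{4}$$

The recursion ends, since each step enlarges $S$ within the same region or shrinks the region. A witness of feasibility provides a feasible label for every $i$ in (3), and two feasible pairs in (4). Hence, by induction, $W$ is a nonnegative multiple of $\gamma$ on feasible pairs and is nondecreasing in $b$. For positions of size less than $r$, Lemma 1 also gives
$$W(P+(i,y),b)\le W(P,b).\tag{5}$$

**Lemma 4** *For every feasible $(P,b)$ there is a random sequence of distinct labelled nodes of $Q_X\setminus S$, independent of the learner, with two properties.*

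1. *Some $\boldsymbol z:V_X\to\Sigma$ extending $\beta$ has $\Phi_X(\boldsymbol z)\le b$ and contradicts at most $\nu$ labels of $S$ and of the sequence together.*
2. *Every learner, whatever it has seen before, has expected loss at least $W(P,b)$ on the sequence.*

**Proof:** We use induction along the recursion. If $W(P,b)=0$, take the empty sequence.

In case (3), present a maximizing node $i$. Let $a$ be the corresponding argument of $F$, draw $y$ uniformly from $Y_a$, and continue from the feasible pair $(P+(i,y),b)$. The first trial has expected loss at least $1-1/|Y_a|$. By Lemma 1 the total is at least $F(a)\ge W(P,b)$.

In case (4), take a maximizing choice and present the two sequences one after the other. The two witnesses agree on $V_{X_1}\cap V_{X_2}$, which is the new separator. So they combine into one witness, and their costs and contradictions add. □

In particular $W\le n$. Let $W^*(K,N)$ be the value at budget $K$ of the *root position*, which has all the bags, empty $\beta$ and $S$, and $\nu=N$. Complete the sequence of Lemma 4 with the labels $g(z_i)$ of its witness. This gives a labelling in $H(K,N)$, so
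$$W^*(K,N)\le\mathrm{OPT}(K,N).\tag{6}$$

**Lemma 5** *Each $W(P,\cdot)$ is a right-continuous step function. All these functions can be computed within the time bound of Theorem 1.*

**Proof:** A region is determined by its links and one of its bags. Hence there are $(nq^\tau)^{\mathcal O(r)}$ positions. Each $c(P)$ is found by the usual dynamic program on the decomposition, with a counter for contradictions.

Represent $W(P,\cdot)$ by the thresholds
$$\theta(P,k)=\min\{b:W(P,b)\ge k\gamma\},\qquad 0\le k\le n/\gamma,$$
where $\min\emptyset=\infty$. In case (3), the function can jump only at $c(P)$ or at a threshold of a successor, and we evaluate it at those points. In case (4), $\theta(P,k)$ is the minimum of $\theta(P_1,k_1)+\theta(P_2,k_2)$ over divisions and $k_1+k_2=k$.

By induction, every finite threshold is a sum of table entries, at most one for each edge with home in $X$. It therefore has polynomial bit length. □

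Let $\Theta$ be the set of all finite thresholds of all positions. No cost has been rounded, which is why the comparison in Theorem 1 is with the exact budget $K$.

### 3.3 The experts

The master keeps a partition of the bags into regions, starting from a single one. Each region $X$ stores the set $S$ of updates in $Q_X$, and is split as soon as its size reaches $r$. The partition is common to all experts.

Suppose there have been $m\ge1$ splits and $U$ updates. The $m+1$ current regions have size at least $r/4$ each, and total size $U+2m$. Since $r\ge16$,
$$m\le8U/r.\tag{7}$$
This also holds when $m=0$.

An expert makes a *guess* $(\beta_X,\nu_X,j_X)$ for each region when it is created, with $j_X\in\{0,\dots,n/\gamma\}$. The guess and the stored updates define a position. We denote it by $P_X^0$ at the creation of $X$, and by $P_X$ at the current time. The expert fixes the budget
$$b_X=\max\{b\in\Theta:W(P_X^0,b)\le\gamma j_X\}.$$
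On a node $i\in Q_X$ it uses the balanced forecast for $\big(W(P_X+(i,y),b_X)\big)_y$. If $b_X$ does not exist, or $(P_X,b_X)$ is infeasible, it uses the uniform forecast.

Thus the expert guesses what the adversary's budget is worth in mistakes. The budget itself could take far more bits to describe.

It remains to choose the priors. Put $\omega(u)=1/((u+1)(u+2))$, so that $\sum_{u\ge0}\omega(u)=1$. For nonnegative integers with $k_1+k_2\le k$, define
$$\omega(k_1,k_2\mid k)=\tfrac13\,\omega(u)\,\omega(u'),$$
where $u\ge u'$ are the two smallest of $k_1$, $k_2$ and $k-k_1-k_2$. For fixed $k$ these numbers sum to at most one, because a triple is determined by the place of a largest entry and the other two entries.

A guess $(\nu,j)$ for the root region gets weight $\omega(\nu)\omega(j)$. When $X$ is split, each expert extends $\beta_X$ to the new separator in all possible ways, with equal fractions. It divides $\nu_X$ with fractions $\omega(\nu_{X_1},\nu_{X_2}\mid\nu_X)$, and $j_X$ with fractions $\omega(j_{X_1},j_{X_2}\mid j_X)$. The three fractions are multiplied.

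If $K$ and $N$ are known, all the initial weight goes to the root guess $(N,\,W^*(K,N)/\gamma)$.

A single division may cost order $\log n$ bits. The next lemma shows that expensive divisions are rare.

**Lemma 6** *Attach integers $k_X\ge0$ to the regions so that $k_{X_1}+k_{X_2}\le k_X$ at each of the $m$ splits. Let $k$ be the integer at the root. Then*
$$\sum_{\text{splits}}\ln\frac1{\omega(k_{X_1},k_{X_2}\mid k_X)}\le m\big(2+4\ln(\Lambda+2)\big)+\frac{4k}\Lambda,\qquad\ln\frac1{\omega(k)}\le2\ln(\Lambda+2)+\frac{2k}\Lambda .$$

**Proof:** Let $u_X$ be the median of the triple at $X$. The corresponding summand is at most $2+4\ln(u_X+2)$.

Fix $x>0$ and let $f(t)=\max\{0,t/x-1\}$. This function is superadditive. Moreover, if two of $t_1,t_2,t_3\ge0$ are at least $x$, then
$$f(t_1)+f(t_2)+f(t_3)+1\le f(t_1+t_2+t_3).$$
By induction, at most $f(k_X)$ splits at or below $X$ have median at least $x$. In all there are at most $k/x$ such splits. Therefore
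$$\sum_{\text{splits}}\ln(u_X+2)\le m\ln(\Lambda+2)+\int_\Lambda^\infty\frac kx\,\frac{dx}{x+2}\le m\ln(\Lambda+2)+\frac k\Lambda .$$
The second claim follows from $\ln(k+2)\le\ln(\Lambda+2)+k/\Lambda$. □

### 3.4 Proof of Theorem 1

Let $\boldsymbol z$ witness that $\boldsymbol y\in H(K,N)$. We drop the arguments of $W^*$ and $\mathrm{OPT}$, and write $b_X^*=\Phi_X(\boldsymbol z)$.

Consider the following guesses. At the root, $\nu=N$ and $j=J:=W^*/\gamma$. In every other region:

- $\beta_X$ is the restriction of $\boldsymbol z$;
- $\nu_X$ is the number of $i\in Q_X$ with $y_i\ne g(z_i)$;
- $j_X=W(P_X^0,b_X^*)/\gamma$.

Every pair $(P_X,b_X^*)$ is then feasible, with witness $\boldsymbol z$. Also $W(P_X^0,b_X^*)\le\gamma j_X$ in all regions, including the root.

Let $P_X^1$ be the last position of $X$. If $X$ is split, then $b_X^*=b_{X_1}^*+b_{X_2}^*$, and (4) and (5) give
$$\gamma(j_{X_1}+j_{X_2})\le W(P_X^1,b_X^*)\le\gamma j_X.\tag{8}$$
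Hence these guesses form a line of descent. We bound its loss and its prior.

*Loss.* Let $b'$ be the largest element of $\Theta$ not exceeding $b_X^*$; it exists by feasibility. Every function $W(P,\cdot)$ takes the same value at $b'$ and at $b_X^*$. Thus $b_X$ exists, $b_X\ge b'$, and at all times
$$W(P_X,b_X)\ge W(P_X,b_X^*)\ge0.$$

By Lemma 1 and (3), the loss on an update $(i,y)$ in $X$ is at most
$$W(P_X,b_X)-W(P_X+(i,y),b_X)+\gamma .$$
If $U_X$ updates occur in $X$ during its lifetime, their total loss is therefore at most
$$\gamma j_X-W(P_X^1,b_X^*)+\gamma U_X .$$
Sum over all regions ever created. Use (8) for those that were split, and $W\ge0$ for the others. The sum telescopes to $L^*\le W^*+\gamma U$.

*Prior.* Each separator contributes a fraction at least $q^{-\tau}$. Applying Lemma 6 to the $j_X$ and to the $\nu_X$ gives
$$\ln\frac1\pi\le mh+\frac{6(J+N)}\Lambda+4\ln(\Lambda+2).$$
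The last term is absent when $K$ and $N$ are known. By (7) and the choice of $r$, we have $mh\le\eta^2U/2$. By (2) and (6), both $J/\Lambda$ and $N/\Lambda$ are at most $\eta^2\,\mathrm{OPT}$.

*Mistakes.* Since $(1+\eta)\gamma\le\eta/2$, Lemma 2 yields
$$L-\eta U\le(1+\eta)W^*+12\eta\,\mathrm{OPT}+\frac4\eta\ln(\Lambda+2).$$
As $\eta\le1/40$, we have $\kappa\le1+5\eta$. Lemma 3 now gives
$$\mathbb E\,M\le(1+7\eta)W^*+14\eta\,\mathrm{OPT}+\frac5\eta\ln(\Lambda+2),\tag{9}$$
again without the last term when $K$ and $N$ are known. Together with (6), this proves both mistake bounds.

*Running time.* The experts need not be listed. The regions ever created form a binary tree of size $\mathcal O(n)$, and each guess has at most $q^{\tau r}(n+1)(n/\gamma+1)$ values. The weight of an expert is a product of three kinds of factors:

- one for the root guess;
- one for each split, involving the guesses of a region and its two children;
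- one for each region, recording the losses incurred there and involving only its guess.

A forecast depends only on the guess for the current region containing the node's home. The marginal weights of that guess are computed by sum-product on the binary tree [14]. All factors are rational, and all intermediate numbers have bit length polynomial in $n$, $q$, $\tau$ and $1/\varepsilon$. Lemma 5 accounts for the table. □

Predicting a most probable label of the output gives a deterministic algorithm with twice the bound of Theorem 1, since each of its mistakes has loss at least $1/2$. By Lemma 2, our algorithm can also be combined with one achieving (1). This keeps the better of the two bounds in polynomial time, up to another factor $1+\eta$ and an additive $\eta^{-1}\ln2$.

## 4 Lower bounds

The adversary of [4, Theorem 2] divides a tree into lines and defeats deterministic learners. The table $W$ provides an adversary that is nearly optimal against all learners.

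**Theorem 2** *In the setting of Theorem 1, let $K$ and $N$ be given with $H(K,N)\ne\emptyset$. Within the same time bound one can compute a number $W^*$ such that*
$$W^*\le\mathrm{OPT}(K,N)\le(1+\varepsilon)W^* .$$
*In the same expected time one can sample an order and a labelling in $H(K,N)$ on which every algorithm makes at least $W^*$ mistakes in expectation.*

**Proof:** The sequence of Lemma 4 can be sampled from the table, and the first inequality is (6). Apply (9) to the algorithm that knows $K$ and $N$. Its worst case is at least $\mathrm{OPT}$, so $(1-14\eta)\mathrm{OPT}\le(1+7\eta)W^*$. Finally, $(1+7\eta)/(1-14\eta)\le1+40\eta\le1+\varepsilon$. □

Our last result limits what can be gained in accuracy and in running time.

**Theorem 3** *Let the labels be binary, let $N=0$, and let $K$ be given.*

*(a) For the cutsize on weighted stars, computing $\mathrm{OPT}(K,0)$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm whose forecasts are computed exactly in polynomial time always achieves $\mathbb E\,M\le\mathrm{OPT}(K,0)$.*

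*(b) Assume the randomized Exponential Time Hypothesis. For paths with $q=32$ and arbitrary tables, no algorithm always achieves $\mathbb E\,M\le(1+\varepsilon)\mathrm{OPT}(K,0)$ in time $f(\varepsilon)\,I^{o(1/\varepsilon)}$. Here $I$ is the input length and $f$ is any function.*

**Proof of (a):** We first recall why a binary class $H$ has minimax value at most $\frac12\log_2|H|$. Use the balanced forecast for $a_y=\frac12\log_2|H_y|$, where $H_y$ contains the labellings that are consistent with the past and give label $y$ to the current node. By Lemma 1 and the inequality of the means, $F(a)\le\frac12\log_2\sum_y|H_y|$. The losses therefore telescope.

Take an instance of Partition, consisting of $k$ positive integers with sum $2t$. Use them as the edge weights of a star, and set $K=t-1$. A labelling of the leaves has no extension in $H(K,0)$ if it divides the weight equally. Otherwise it has exactly one.

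If an equal division exists, then $|H(K,0)|<2^k$, and so $\mathrm{OPT}<k/2$. If none exists, then $|H(K,0)|=2^k$, and random leaf labels show that $\mathrm{OPT}=k/2$.

Now present the leaves to an optimal algorithm in a fixed order, all with the same label. In the first case its loss is below $k/2$. In the second case its loss is at most $k/2$ on each of the $2^k$ leaf labellings, and averages $k/2$. It thus equals $k/2$ on all of them. The loss decides the instance. □

**Proof of (b):** Consider $k$ lists of integers of absolute value at most $A$. Call them *solvable* if one can choose an entry from each list so that the sum is zero. We use labels $0$ and $1$.

*The construction.* The lists define a path, which we call a *block*. Repeat each entry $k+4$ times. For each copy create a *main* node followed by a *companion* node, going through the lists in order. A labelling of the block is *legal* if:

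- in each list exactly one main node, the chosen one, has label $1$;
- only companions of chosen nodes may have label $1$.

Let $s$ be the sum of the chosen entries. The labelling costs $kA+s$ if an even number of companions have label $1$, and $kA-s$ otherwise. With $K=kA$, both parities are affordable if $s=0$, and only one is if $s\ne0$.

The whole path consists of a *switch* node and two blocks. The first block comes from the given lists, and the second from $k$ lists equal to $\{0\}$. The label of the switch selects one block, which must be legally labelled. The other block is labelled $0$ at no cost.

These rules can be expressed by edge tables with five bits per state:

1. the label of the node;
2. the label of the switch;
3. a declared parity $\mu$;
4. the parity of the companion labels so far;
5. whether the current list already has a chosen node.

Infinite entries enforce the transitions and check $\mu$ at the last node. The edge from a chosen node with entry $x$ to its companion costs $A+(-1)^\mu x$.

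*Upper bounds on $\mathrm{OPT}$.* In a block, predict $0$ with two exceptions. Predict $1$ on a main node whose companion has shown $1$, and toss a fair coin on a companion whose main node has shown $1$.

This rule loses nothing on the unselected block. In a list of the selected block it loses $3/2$ if the chosen node is presented before its companion, and $1$ otherwise. The total is at most $3k/2$.

If the lists are unsolvable, a $k$-th toss is never needed. At that point $s\ne0$ and the other companion labels are known, so only one label is affordable. The total is then at most $(3k-1)/2$.

On the switch, predict the first block with probability $1/2$ if the lists are solvable, and $1/4$ if they are not. This gives
$$\mathrm{OPT}\le\tfrac{3k}2+\tfrac12\ \text{ (solvable)},\qquad\mathrm{OPT}\le\tfrac{3k}2+\tfrac14\ \text{ (unsolvable)}.$$

*An adversary for a solvable block.* Fix a solution. In each list, present the copies of the solution's entry with fair random labels until a $1$ appears, giving label $1$ to the last copy if it is reached. Then present the companion of the chosen node with a fair random label. All other nodes get label $0$.

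The expected number of random labels per list is $3-2^{-k-2}$. Every algorithm thus loses at least $3k/2-k2^{-k-3}\ge3k/2-1/16$ in expectation.

*The reduction.* Take $\varepsilon=1/(64k)$, so that $\varepsilon\,\mathrm{OPT}\le1/32$. Present the switch first, and let $p$ be the probability that the algorithm predicts the first block.

If the lists are solvable, the adversary can select the first block. Hence $1-p-\frac1{16}\le\frac12+\frac1{32}$, that is, $p\ge13/32$. If they are not, it can select the second block. Hence $p-\frac1{16}\le\frac14+\frac1{32}$, that is, $p\le11/32$. A constant number of independent runs therefore decides solvability with bounded error.

Finally, take an instance of Subset Sum with $m$ integers. Divide them into $k$ groups of nearly equal size, list the subset sums of each group, and subtract the target from the first list. Each list has at most $2^{\lceil m/k\rceil}$ entries. For every $\delta>0$, a large enough constant $k$ would give an algorithm for Subset Sum running in time $2^{\delta m}$ times a polynomial. This contradicts the hypothesis, by the sparsification lemma [11] and the standard reduction from 3-SAT, which uses a number of integers linear in the number of variables and clauses. □

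Part (b) uses general tables and the purely multiplicative guarantee, so it does not exclude a faster scheme for the weighted cutsize. We also leave open whether an efficient deterministic learner can come within $1+\varepsilon$ of the best deterministic bound on every weighted tree.
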